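# Bandits for Reliable Experimentation: Beating a Randomized Control for Every User at the Cost of One A/B Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner recommends arms to users with different preferences and observes vector feedback with drifting noise. It should rarely give a user an arm that is worse, for that user, than a randomized baseline policy. Earlier bounds on the number of such violations grow with the number of arms or with the dimension of a linear model. We prove that the optimal number over $T$ rounds is $\Theta(\sigma^2\Gamma^{-2}\log T)$, where $\sigma^2$ is a variance bound and $\Gamma$ is an unknown safety gap. This is the sample size of a single two-arm test. It does not depend on the number of arms, users or feedback coordinates, and it requires no linear model, known safe arm or light tails. We also determine, up to constants, the cost of reaching the baseline's top $q$-quantile for every user, and the trade-off between violations and near-optimality in linear models.

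## 1 Introduction

Consider a field trial that runs on many farms over several seasons. Each plot reports several outcomes, such as yield, water use and labour, and each farmer weighs them in their own way. The weather changes how noisy these outcomes are. An adaptive trial is acceptable only if participants are seldom worse off than under the randomized allocation it replaces.

Das, Radji, Basu and Maillard (2026) model this situation as a bandit problem and ask for three properties. *Validity* means that arms are assigned with known probabilities. *Reliability* means that few assignments fall below the baseline. *Efficiency* means that assignments approach each user's best arm. In a $d$-dimensional Gaussian linear model with known variances, they state a bound of $\tilde O(d)$ violations for their algorithm `Dri-MED`.

Reliability is difficult because the baseline is a mixture. Some of its arms are worse than its average, so even following the baseline can violate the constraint in a constant fraction of rounds. The acceptable arms are unknown and differ between users. We show that the cost of reliability nevertheless does not grow with the size of the problem.

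### 1.1 Problem Setting

There is a finite set of $K$ arms with unknown means $m_a\in\mathbb R^M$, and there are $T\ge16$ rounds.

**Preferences.** In round $t$, a user reveals a preference $p_t$ with $\|p_t\|_2\le1$. We call this user "user $t$". The learner plays $A_t$ and observes $Y_t\in\mathbb R^M$. The value of arm $a$ to user $t$ is $\mu_t(a)=\langle p_t,m_a\rangle$. The sequence $(p_t)$ is arbitrary, unknown and fixed in advance. The case of $H$ users who return in each of $L$ episodes has $T=LH$.

**Contexts.** Contexts affect the noise only. We condition on them, so the noise law may change arbitrarily from round to round. The learner need not observe them.

**Baseline policy.** The learner is given a distribution $\pi_0$ on arms and a tolerance $\epsilon\in[0,1]$. Define
$$\bar\mu_t=\mathbb E_{a\sim\pi_0}\mu_t(a),\qquad D_t=\mathbb E_{a\sim\pi_0}\big(\mu_t(a)-\bar\mu_t\big)_+,\qquad \Gamma=\min_t\,(\epsilon\bar\mu_t+D_t).$$
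We call $\Gamma$ the *safety gap*. The top $q$-quantile is $Q_t(q)=\max\{x:\pi_0(\mu_t\ge x)\ge q\}$.

**Performance metrics.** The first metric is that of Das et al. The other two use more demanding benchmarks.
$$\begin{aligned}
\mathrm{Violation}&=\mathbb E\,\#\{t:\mu_t(A_t)<(1-\epsilon)\bar\mu_t\},\\
\mathrm{Miss}(q,\gamma)&=\mathbb E\,\#\{t:\mu_t(A_t)<Q_t(q)-\gamma\},\\
\mathrm{Sub}(\eta)&=\mathbb E\,\#\{t:\mu_t(A_t)<\max\nolimits_a\mu_t(a)-\eta\}.
\end{aligned}$$
If all suboptimality gaps are at most $B$, the regret is at most $\eta T+B\,\mathrm{Sub}(\eta)$.

**Assumption 1 (Drifting noise with bounded variance).** $Y_t=m_{A_t}+\xi_{t,A_t}$. The families $(\xi_{t,a})_a$ are independent across $t$ and independent of the learner's randomization. Each $\xi_{t,a}$ is centred, with covariance at most $\sigma^2I$.

**Assumption 2 (Bounded baseline variance).** $\mathrm{Var}_{a\sim\pi_0}\,\mu_t(a)\le\sigma^2$ for all $t$.

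**Discussion.** The learner knows $\sigma$ and $T$. The model of Das et al. satisfies both assumptions when $\sigma^2$ bounds $B^2/4$ and the eigenvalues of the noise covariances.

Their analysis uses the gap $\max_a\mu_t(a)-(1-\epsilon)\bar\mu_t$, which is at least $\Gamma$. That gap cannot support a dimension-free bound. Take $\pi_0$ uniform and $\epsilon<1$, and give one hidden arm mean $1$ and all others mean $0$. Their gap is nearly $1$, but finding the only safe arm costs $\Omega(K)$ violations.

### 1.2 Outline and Contributions

> 1. How many violations are unavoidable when every user must be protected?
> 2. What does it cost to give every user one of the baseline's best arms?
> 3. How many more violations does efficiency force?

**1. Optimal reliability.** Our algorithm, `Scout-Guard`, makes $O(\sigma^2\Gamma^{-2}\log T)$ violations for $\Gamma\le\sigma$, without knowing $\Gamma$ (Theorem 1). This is optimal already for one user and two Gaussian arms. The rate is unattainable by policies that observe only scalar rewards, or that commit after $O(\sigma^2\Gamma^{-2}\log T)$ observations (Theorem 2).

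**2. Optimal quantile guarantee.** The optimal value of $\mathrm{Miss}(q,\gamma)$ is $\Theta\big(\frac{\sigma^2\log(1/q)}{q\gamma^2}\log T\big)$ (Theorem 3).

**3. The price of efficiency.** In a $d$-dimensional linear model, requiring $\eta$-optimality for $\eta\ge\Gamma$ changes the optimal number of violations to $\Theta\big(\sigma^2(\Gamma^{-2}+d\eta^{-2})\log T\big)$ (Theorem 4).

| Method | Violations (gaps and variances fixed) | Users | Model |
|---|---|---|---|
| Chen et al. (2022) | $O(K\log T)$ | one | bounded feedback, known threshold |
| `Dri-MED` | $\tilde O(d)$, as stated | $H$ | linear, Gaussian, known variances |
| Theorem 1 | $\Theta(\log T)$ | any number | bounded variance |
| Theorem 4 | $\Theta(d\log T)$ | any number | linear, bounded variance |

*Table 1. All rows except Theorem 1 also compete with the best arm.*

## 2 Related Work

Conservative bandits (Wu et al., 2016) constrain cumulative reward, so good rounds can compensate for bad ones. Amani et al. (2019) and Pacchiano et al. (2021) impose a constraint in every round and start from a known safe action. Chen et al. (2022) count unsafe rounds without such an action, and pay for each unsafe arm. The metric $\mathrm{Sub}(\eta)$ is a lenient regret in the sense of Merlis and Mannor (2021). Vector feedback is a form of cross-learning between contexts (Balseiro et al., 2019).

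The closest dimension-free results concern a single user and infinitely many arms. Aziz et al. (2018) find an arm near the top $q$-quantile, with error probability $\delta$, from a number of samples proportional to $\log^2(1/\delta)$. Gong and Sellke (2023) reduce this to $O\big(\log(1/q)\log(1/\delta)/(q\gamma^2)\big)$ in expectation for bounded rewards. See also Grossman and Moshkovitz (2016), and de Heide et al. (2021) for regret. These methods adapt their sampling to one objective, so applying them to $H$ users multiplies the cost by $H$. Theorem 3 attains the Gong–Sellke rate at $\delta=1/T$, counted in misses, for $T$ different users at once.

We borrow several tools. Tests of growing precision appear in Grossman and Moshkovitz (2016). Discarding data to preserve independence follows Auer (2002), and protecting a holdout from adaptive reuse follows Dwork et al. (2015). Our reduction from means to quantiles is a version of Levin's work investment strategy (see Goldreich, 2017). Bubeck et al. (2013) use medians of means in bandits.

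**A Primer on Random Menus.** A simple policy draws $O(q^{-1}\log T)$ arms from $\pi_0$, plays each $O(\sigma^2\gamma^{-2}\log T)$ times, and then serves each user greedily. It is dimension-free, but pays $\log^2T$. One logarithm ensures that the menu suits every user, and the other that every user chooses correctly. Theorem 2(c) shows that committing requires this much data. To pay only one logarithm, we collect most of the data in rounds that are already safe.

## 3 `Scout-Guard`: Learning from Safe Recommendations

The algorithm maintains *panels*. A panel has parameters $q\in(0,\frac12]$ and $\gamma>0$, and sets
$$\rho=\gamma/6,\qquad N=\lceil 96\,q^{-1}\ln T\rceil,\qquad \alpha_j=2^{-j}q/8,\qquad \delta_j=(q/500)^{2^j}.$$
Let $b,w$ be positive integers that minimize $n=bw$ subject to $\big(4\sigma^2/(b\rho^2)\big)^{w/2}\le q/500$. The choices $w=\lceil\ln(500/q)\rceil$ and $w=8$ give, respectively,
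$$n\le C(1+\sigma^2/\gamma^2)\ln(1/q),\qquad n\le C(1+q^{-1/4}\sigma^2/\gamma^2).\tag{1}$$

A *level-$j$ sample* of an arm consists of $2^jw$ blocks of $b$ feedback vectors each. Its *estimate* for user $t$ is the median of the block averages of $\langle p_t,Y\rangle$.

**Algorithm 1 (`Scout-Guard`).** The input is a list of panels $(q_s,\gamma_s)_{s\le S}$.

*Phase 1: Set-up.* Each panel draws $N$ arms independently from $\pi_0$. We call them *slots* and treat repeated arms as distinct slots. Each slot is played $2n$ times, which provides a level-0 *scout* sample and a level-0 *guard* sample. Each slot starts at level $0$ with an empty buffer.

*Phase 2: Routing.* In each later round $t$, each panel computes $\tau$, the $\lceil qN/2\rceil$-th largest estimate for user $t$ among its *initial* scout samples. The round goes to the first panel that maximizes $\tau-5\rho$. This maximum is the *promise* $\ell_t$.

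*Phase 3: Nomination and veto.* The chosen panel acts as follows.

1. Let $\mathcal C_j$ be the set of level-$j$ slots whose current scout estimate is at least $\tau-2\rho$. Take the largest $j$ with $|\mathcal C_j|\ge\alpha_jN$, and call $t$ a *level-$j$ round*.
2. Let $\mathcal C'\subseteq\mathcal C_j$ consist of the slots whose guard estimate is at least $\tau-4\rho$. These slots are *approved*.
3. Nominate a uniform slot of $\mathcal C_j$. If it is approved, play it and append $Y_t$ to its buffer. Otherwise play a uniform slot of $\mathcal C'$ and **discard** $Y_t$.
4. When the buffer of a level-$j$ slot reaches $2^{j+2}n$ vectors, its two halves become that slot's new scout and guard samples. The slot moves to level $j+1$ with an empty buffer.

If no level qualifies or $\mathcal C'$ is empty, play any arm and discard the feedback.

The played slot is uniform on $\mathcal C'$, so assignment probabilities are explicit. The next algorithm adapts to the unknown gap.

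**Algorithm 2 (Adaptive `Scout-Guard`).** In stage $k=0,1,\dots$, put $\gamma=2^{-k}\sigma$.

1. Play $\pi_0$ for $\lceil2\ln T\rceil$ blocks of $60\cdot4^k$ rounds. For any user $t$, let $\hat\mu_t$ be the median of the block averages of $\langle p_t,Y\rangle$.
2. Start a fresh copy of Algorithm 1 with
$$S=2k+6,\qquad q_s=2^{-s},\qquad \gamma_s=\gamma\,q_s^{-3/4}/44.\tag{2}$$
3. If a user arrives after the set-up with $\ell_t<(1-\epsilon)\hat\mu_t+\gamma$, begin stage $k+1$ in that round.

## 4 Violation Analysis of `Scout-Guard`

Throughout, $c$, $C$ and $T_0$ denote positive universal constants. Complete proofs are in the supplementary materials.

**Proposition 1 (Promises are high and rarely broken).** Run Algorithm 1 for at most $T$ rounds under Assumption 1. Put $W=\sum_sn_sN_s$, so that Phase 1 lasts at most $2W$ rounds. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le S/T$ such that, for the rounds after Phase 1:

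- (i) on $\mathcal G$, every promise satisfies $\ell_t\ge\max_s\big(Q_t(q_s)-\gamma_s\big)$;
- (ii) $\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{t:\mu_t(A_t)<\ell_t\}\big]\le W$.

*Proof Concept.* A low-level guard is too small to be correct for all $T$ users. However, it is consulted in few rounds, because these rounds quickly promote slots. The danger is that the users who consult it may be selected by its own errors. Discarding the feedback after a veto prevents this: until its slot is promoted, a guard has no influence on who consults it.

> **Theorem 1 (Dimension-free violations).** Under Assumptions 1 and 2, if $\Gamma>0$, Algorithm 2 satisfies
> $$\mathrm{Violation}\le C\Big(1+\frac{\sigma^2}{\Gamma^2}\Big)\ln T .$$

*Proof Concept.* If only a small fraction of arms reaches the baseline mean, those arms must exceed it by a large amount. Larger panels therefore need less precision, and the panel costs form geometric series.

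For the lower bounds, let $\mathcal I(g)$ be the class of instances with noise $\mathcal N(0,\sigma^2I)$ that satisfy Assumption 2 and have $\Gamma\ge g$.

> **Theorem 2 (Lower bounds).** Let $\epsilon<\frac12$, $g\le\sigma/4$, $\sigma^2/g^2\le T^{1/8}$ and $T\ge T_0$. For each policy described below, the stated bound holds on some instance of $\mathcal I(g)$.
>
> (a) Any policy has $\mathrm{Violation}\ge c\,\sigma^2g^{-2}\ln T$, with one user and two arms.
>
> (b) Any policy that observes only $\langle p_t,Y_t\rangle$ has $\mathrm{Violation}\ge c\,H\sigma^2g^{-2}\ln T$, with $H\le T^{1/8}$ users and two arms.
>
> (c) Any policy that ignores all feedback after round $\sigma^2\ln^2T/(4096g^2)$ has $\mathrm{Violation}\ge c\,T^{3/4}$.

*Discussion.* Part (a) shows that any violation bound valid uniformly for a fixed policy, including one of the form $\tilde O(d)$, must contain a factor $\log T$. Part (b) applies to `Dri-MED`, which reduces each feedback vector to the current user's reward.

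> **Theorem 3 (Top quantiles).** Let $q\le\frac12$ and $\gamma\le\sigma/4$. Under Assumption 1, Algorithm 1 with the single panel $(q,\gamma)$ satisfies
> $$\mathrm{Miss}(q,\gamma)\le C\,\frac{\sigma^2\ln(1/q)}{q\gamma^2}\ln T .$$
> If $\sigma^2/(q\gamma^2)\le T^{1/8}$ and $T\ge T_0$, every policy satisfies the reverse inequality, with $c$ in place of $C$, on some Gaussian instance.

*Proof Concept.* Without adaptivity, detecting a rare set of good arms costs an extra factor $\ln(1/q)$. When users are numerous, every small design is effectively non-adaptive for at least one of them.

> **Theorem 4 (Reliability versus efficiency).** Suppose that Assumptions 1 and 2 hold, $\Gamma>0$, $K\le T$, and $m_a=\Phi(a)\theta$ with known $\Phi(a)\in\mathbb R^{M\times d}$. For each $\eta\le\sigma$, one policy satisfies
> $$\max\{\mathrm{Violation},\ \mathrm{Sub}(\eta)\}\le C\sigma^2\Big(\frac1{\Gamma^2}+\frac d{\eta^2}\Big)\ln T .$$
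> Conversely, assume the conditions of Theorem 2, $3\le d\le T$ and $\eta\ge g$. Any policy with $\mathrm{Sub}(\eta)\le\sqrt T$ on all such linear instances of $\mathcal I(g)$ has $\mathrm{Violation}\ge c\,\sigma^2(g^{-2}+d\eta^{-2})\ln T$ on one of them.

*Implication.* The dimension enters only through efficiency. Accuracy $\eta\ge\sqrt d\,\Gamma$ can be obtained without changing the order of the violations.

## 5 Discussions, Limitations, and Future Works

With vector feedback, protecting an arbitrary population against a randomized control costs the same, up to a constant, as protecting one user who chooses between two arms. This holds under heavy tails and unknown drifting variances.

Our constants are large, and we report no experiments. The means are stationary, and neither preferences nor contexts may react to past recommendations. Theorem 1 alone gives no guarantee against the best arm, and Theorem 4 shows that such a guarantee must cost additional violations. Sharp constants, reactive users and drifting means remain open.

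# Supplementary Materials

## A Notations

For a slot $i$, $\mu_t(i)$ is the value of its arm to user $t$. A completed sample of slot $i$ is *wrong for user $t$* if its estimate differs from $\mu_t(i)$ by more than $\rho$. A level-$j$ round is *regular* if $|\mathcal C'|\ge|\mathcal C_j|/2$. Put $R_j=2^{j+4}nN$. We omit the panel index when the panel is fixed. Lemmas 1–3 are in Section G.

## B Proof of Proposition 1

### B.1 Good Event

Let $\mathcal G$ be the event that the following hold for every panel, user $t$ and level $j$.

- **(G1)** At least $3qN/4$ slots satisfy $\mu_t(i)\ge Q_t(q)$.
- **(G2)** Fewer than $\alpha_jN/4$ of the level-$j$ scout samples completed during the run are wrong for user $t$. The same holds for guard samples.
- **(G3)** There are fewer than $R_j$ regular level-$j$ rounds.

For a fixed user, (G1) fails with probability at most $e^{-qN/32}\le T^{-3}$, by Chernoff's bound.

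For (G2), fix the user, the level and the type of sample, and put $m=\lceil\alpha_jN/4\rceil$. We have
$$4e\delta_j/\alpha_j\le(64e/500)^{2^j}\le e^{-2^j}.$$
By Lemma 1, the failure probability is at most
$$\binom Nm\delta_j^m\le(4e\delta_j/\alpha_j)^m\le e^{-qN/32}\le T^{-3}.$$

For (G3), regularity is determined before the nomination, and a regular round stores its feedback with conditional probability at least $\frac12$. Level-$j$ rounds store at most $2^{j+2}nN=R_j/4$ vectors in total. By the Azuma–Hoeffding inequality, (G3) fails with probability at most $e^{-R_j/8}\le T^{-3}$.

At most $1+\log_2T$ levels occur. Each panel therefore fails with probability at most $(4+3\log_2T)/T^2\le1/T$. Hence $\mathbb P(\mathcal G^c)\le S/T$.

### B.2 Consequences of the Good Event

Assume $\mathcal G$, and fix a round $t$ after Phase 1 and a panel.

*The promise is high.* By (G1) and (G2), more than $3qN/4-qN/32$ initial scout estimates are at least $Q_t(q)-\rho$. Thus $\tau\ge Q_t(q)-\rho$, and $\tau-5\rho\ge Q_t(q)-\gamma$. This proves (i).

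*Some level qualifies.* By the definition of $\tau$ and (G2), more than $qN/2-qN/32$ slots have $\mu_t(i)\ge\tau-\rho$. At most $\sum_j\alpha_jN/4=qN/16$ slots have a wrong current scout sample. Hence
$$\sum_j|\mathcal C_j|>13qN/32>\sum_j\alpha_jN .$$

*The round is regular.* A slot of $\mathcal C_j$ with a correct scout has $\mu_t(i)\ge\tau-3\rho$. If its guard is also correct, it is approved. So $|\mathcal C'|\ge|\mathcal C_j|-\alpha_jN/2\ge|\mathcal C_j|/2$.

*A broken promise requires a wrong guard.* In the chosen panel, an approved slot with a correct guard has $\mu_t(i)\ge\tau-5\rho=\ell_t$.

### B.3 Decoupling the Guards

Fix a panel, a slot $i$, a level $j$ and an integer $r\ge1$. Let $E_{i,j,r}$ be the event that the panel has an $r$-th level-$j$ round, slot $i$ is at level $j$ when that round starts, and its guard is wrong for that round's user. We claim that
$$\mathbb P(E_{i,j,r})\le\delta_j.\tag{3}$$

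The destination of each feedback vector is decided before it is observed. We may therefore generate the vectors destined for the level-$j$ guard of slot $i$ from an independent copy $\xi'$ of the noise array. This does not change the law of the run.

Define a *shadow run* with the same slots, the same noise arrays and the same random variables for nominations. It differs in one respect: while slot $i$ is at level $j$, that slot is never approved. The shadow run never reads this guard, so all its decisions are independent of $\xi'$.

Until slot $i$ leaves level $j$ in the real run, the two runs have the same levels, samples and buffers, except for the buffer of slot $i$ while it is at level $j$. We verify this by induction over rounds. The chosen panel, the level of the round and the nominee depend only on levels, scout samples and shared randomness, so they agree. There are two cases.

- If the nominee is slot $i$ at level $j$, neither run changes any other slot. This uses the rule that feedback after a veto is discarded.
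- For any other nominee, both runs make the same approval decision. They then store the same vector, or both store nothing.

Consequently, $E_{i,j,r}$ implies the corresponding event in the shadow run. Condition on all randomness except $\xi'$. This fixes the arm of slot $i$, the rounds in which the shadow run collects its guard, and the user of the shadow run's $r$-th level-$j$ round. The guard's noise vectors remain independent and centred, with covariance at most $\sigma^2I$. Lemma 1 gives (3).

### B.4 Counting Broken Promises

On $\mathcal G$, every broken promise occurs in a regular round that is among the first $R_j$ level-$j$ rounds of its panel, and the played slot has a wrong guard.

Both regularity and $E_{i,j,r}$ are determined before that round's random draws. In a regular level-$j$ round, each slot is played with probability at most $2/(\alpha_jN)$. By (3), a panel contributes at most
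$$\sum_{j\ge0}R_j\,N\,\delta_j\,\frac{2}{\alpha_jN}=\frac{256\,nN}{q}\sum_{j\ge0}4^j\Big(\frac q{500}\Big)^{2^j}\le nN .$$
Summing over panels proves (ii). ∎

## C Proof of Theorem 1

Condition on the history at the start of stage $k$. For a fixed user $t$, the control observations $\langle p_t,Y\rangle$ are independent, with mean $\bar\mu_t$ and variance at most $2\sigma^2$. Each block average errs by more than $\gamma$ with probability at most $1/30$. By the median bound (4) in Section G,
$$\mathbb P(|\hat\mu_t-\bar\mu_t|>\gamma)\le(4/30)^{\ln T}\le T^{-2}.$$
So all control estimates are $\gamma$-accurate except with probability $1/T$.

By the second bound in (1) and by (2), the panels of this stage satisfy
$$W\le C\ln T\sum_{s=1}^{2k+6}\big(2^s+4^k2^{-s/4}\big)\le C'4^k\ln T .$$

When the control estimates are accurate, every user served after the set-up has
$$\ell_t\ge(1-\epsilon)\hat\mu_t+\gamma\ge(1-\epsilon)\bar\mu_t .$$
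A violation is then a broken promise. Apply Proposition 1 to the copy of Algorithm 1 continued until round $T$. The expected number of violations in stage $k$ is at most
$$60\cdot4^k\lceil2\ln T\rceil+3W+S+1\le C\,4^k\ln T .$$

Let $k^*$ be the smallest $k\ge0$ with $3\cdot2^{-k}\sigma\le\Gamma$. Suppose that in stage $k^*$ the event $\mathcal G$ holds and the control estimates are accurate. Proposition 1(i) and Lemma 2 then give, for every user,
$$\ell_t\ge\bar\mu_t+D_t-\gamma\ge(1-\epsilon)\bar\mu_t+2\gamma\ge(1-\epsilon)\hat\mu_t+\gamma .$$
Thus stage $k^*+1$ starts with probability at most $(2k^*+7)/T$, and all later stages together contribute at most $2k^*+7$. Summing over $k\le k^*$ and using $4^{k^*}\le\max\{1,36\sigma^2/\Gamma^2\}$ completes the proof. ∎

## D Proof of Theorem 2

**Parts (a) and (b).** Take $H$ users with preferences $e_1,\dots,e_H$, arriving in cyclic order. Each appears at least $L=\lfloor T/H\rfloor$ times. Let $\pi_0$ be uniform on two arms.

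In instance $P$, the arms have values $(2g,-2g)$ for every user, so arm 2 violates the constraint. Instance $P_h$ changes the values for user $h$ to $(2g,6g)$. Since $\epsilon<\frac12$, arm 1 then violates it for that user. All these instances lie in $\mathcal I(g)$.

Let $V$ be the largest value of $\mathrm{Violation}$ among them. Let $Z_h$ count the plays of arm 2 for user $h$. Some $h$ has $\mathbb E_PZ_h\le V/H$. With scalar feedback, only these plays distinguish $P_h$ from $P$, and each contributes divergence $32g^2/\sigma^2$. Lemma 3, applied to the event $\{Z_h\ge L/2\}$, gives
$$2V\ge\frac L4\exp\Big(-\frac{32g^2V}{H\sigma^2}\Big).$$
Suppose $V\le H\sigma^2\ln T/(128g^2)$. Then $V\le T^{1/4}\ln T$, while the display gives $V\ge T^{5/8}/16$. This is impossible for $T\ge T_0$, which proves (b). For $H=1$ the feedback is scalar anyway, which proves (a).

**Part (c).** Let $n$ be the last round whose feedback is used, so $n\le T^{1/8}\ln^2T$. Take $K=\lceil96\ln T\rceil$, $\pi_0$ uniform, $M=T$ and $p_t=e_t$. Draw all values $\mu_t(a)\in\{\pm4g\}$ independently and uniformly.

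By Hoeffding's inequality, with probability at least $1-2T^{-2}$ every user has a fraction $f\in[\frac38,\frac58]$ of positive arms. In that case $|\bar\mu_t|\le g$ and $D_t=8gf(1-f)\ge15g/8$. The instance then lies in $\mathcal I(g)$, and every negative arm violates the constraint.

Generate in advance a sequence of observations for each arm. Fix a count vector $\nu$ with $\sum_a\nu_a\le n$. Given the sign of $\mu_t(a)$, the log-likelihood ratio of $+$ against $-$ from the first $\nu_a$ observations is $\mathcal N(\pm x_a/2,x_a)$, where $x_a=64g^2\nu_a/\sigma^2$. Call user $t$ *hard for $\nu$* if all $K$ of these log-ratios are at most $\frac18\ln T$.

Since $\sum_ax_a\le\frac1{64}\ln^2T$, at most $\frac18\ln T$ arms have $x_a>\frac18\ln T$. Each of them meets the condition with probability at least $\frac12$, by symmetry. Each other arm meets it with probability at least $1-T^{-1/64}$, by the Gaussian tail bound. So for $T\ge T_0$, users are hard independently, each with probability at least $T^{-1/8}/2$.

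There are at most $2^{n+K}$ count vectors. By Chernoff's bound, with probability at least $1-2^{n+K}e^{-T^{7/8}/32}\ge\frac12$, each of them has at least $T^{7/8}/8$ hard users after round $n$. This includes the count vector that the policy realizes.

Given the first $n$ rounds, the signs are independent, and their posterior odds equal the likelihood ratios. Any arm played for a hard user is therefore negative with posterior probability at least $1/(1+T^{1/8})$. The expected number of negative plays is at least $T^{3/4}/32$. Draws in which some user has $f\notin[\frac38,\frac58]$ contribute at most $2/T$ to this expectation, which proves (c). ∎

## E Proof of Theorem 3

**Upper bound.** Proposition 1 gives $\mathrm{Miss}(q,\gamma)\le3nN+1$. Apply the first bound in (1).

**Lower bound.** For $q>\frac18$, use the instances of Theorem 2(a) with $g=\gamma$ and $\epsilon=0$, where misses and violations coincide. Now let $q\le\frac18$, and put
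$$r=4q,\quad \lambda=\frac{4\gamma}\sigma,\quad K=\Big\lceil\frac{8\ln T}r\Big\rceil,\quad H=\lceil T^{1/4}\rceil,\quad n=\Big\lfloor\frac{\ln T\,\ln(1/r)}{16r\lambda^2}\Big\rfloor .$$
Here $n$ has the order of the claimed bound. Both $n$ and $K$ are $O(T^{1/8}\ln^2T)$, so $H\ge n+K+2$ for $T\ge T_0$.

*Step 1: Instances.* The arms are $0,\dots,K$, with $\pi_0(0)=\frac12$ and $\pi_0(a)=\frac1{2K}$ otherwise. Users $e_1,\dots,e_H$ arrive in cyclic order.

In the null instance, arm $0$ has value $0$ and all other arms have value $-2\gamma$, for every user. Every play of an arm $a\ge1$ is then a miss.

A random alternative picks a uniform user $h$, and a set $U$ that contains each arm $a\ge1$ independently with probability $r$. It raises the values of the arms of $U$ for user $h$ to $2\gamma$. Except with probability $e^{-rK/8}\le1/T$, we have $|U|\ge rK/2$. Then $\pi_0(U)\ge q$, and arm $0$ is a miss for user $h$.

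Suppose that $\mathrm{Miss}(q,\gamma)\le n/2$ on all these instances. Let $E$ be the event that arms $1,\dots,K$ are played at most $n$ times in total. Under the null, $\mathbb P_0(E)\ge\frac12$.

*Step 2: A fixed design.* Generate each arm's observations in advance, and fix $\nu$ with $\sum_{a\ge1}\nu_a\le n$. Let $X_{a,h}$ be the likelihood ratio of value $2\gamma$ against $-2\gamma$, computed from coordinate $h$ of the first $\nu_a$ observations of arm $a$. Define
$$\Lambda_h(\nu)=\prod_{a\ge1}(1-r+rX_{a,h}).$$
Under the null, these variables are independent across $h$ and have mean $1$.

Put $x=\nu_a\lambda^2$, so that $X_{a,h}$ has variance $e^x-1$. We use $-\ln(1-r)\le2r$, and $-\ln(1+y)\le-y+y^2$ for $y\ge-\frac12$. These give
$$\mathbb E_0\big[-\ln(1-r+rX_{a,h})\big]\le\min\{2r,\ r^2(e^x-1)\}\le\frac{2rx}{\ln(1/r)}.$$
For the last step, use convexity of $e^x$ when $x\le\ln(1/r)$, and the first term otherwise.

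Summing over arms gives $\mathbb E_0[-\ln\Lambda_h(\nu)]\le\frac18\ln T$. Since $\mathbb E_0(\ln\Lambda_h)_+\le1$, we have $\mathbb E_0(-\ln\Lambda_h)_+\le1+\frac18\ln T$. Markov's inequality yields
$$\mathbb P_0\big(\Lambda_h(\nu)<e^{-2}T^{-1/4}\big)\le\tfrac12 .$$

*Step 3: Adaptive designs.* There are at most $2^{n+K}$ vectors $\nu$. With probability at least $1-2^{n+K-H}\ge\frac34$, each of them has a user $h$ with $\Lambda_h(\nu)\ge e^{-2}T^{-1/4}$.

The likelihood ratio of the random alternative against the null is $H^{-1}\sum_h\Lambda_h$, evaluated at the realized counts. Hence
$$\mathbb P_{\rm alt}(E)\ge\frac{e^{-2}T^{-1/4}}{4H}\ge cT^{-1/2}.$$
The expected number of misses under the random alternative is therefore at least
$$(cT^{-1/2}-T^{-1})(\lfloor T/H\rfloor-n)\ge c'T^{1/4}>n/2,$$
a contradiction. ∎

## F Proof of Theorem 4

**Upper bound.** Put $\zeta=\eta/4$ and $n=d+\lceil30d\sigma^2/\zeta^2\rceil$. Let $\mathcal X=\{\Phi(a)^\top v:\|v\|_2\le1,\ a\text{ an arm}\}$. By restricting to its span, we may assume that $\mathcal X$ spans $\mathbb R^d$.

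Choose $x_i=\Phi(a_i)^\top v_i\in\mathcal X$, for $i\le n$, to maximize $\det V$, where $V=\sum_ix_ix_i^\top$. We use the standard exchange argument (Fedorov, 1972; Madan et al., 2019). Replacing $x_i$ by $x\in\mathcal X$ multiplies the determinant by
$$(1-\|x_i\|_{V^{-1}}^2)(1+\|x\|^2_{V^{-1}})+(x_i^\top V^{-1}x)^2\le1 .$$
Summing over $i$ gives $\|x\|^2_{V^{-1}}\le d/(n-d+1)$.

Play $a_1,\dots,a_n$ and regress the observations $\langle v_i,Y\rangle$ on $x_i$. This gives an unbiased estimate of each $\mu_t(a)$ with variance at most $\zeta^2/30$. Repeat $\lceil3\ln T\rceil$ times, and let $\tilde\mu_t(a)$ be the median. By (4), all $KT\le T^2$ estimates are $\zeta$-accurate except with probability $1/T$. This phase uses $O(d\sigma^2\eta^{-2}\ln T)$ rounds.

In each later round, test whether
$$\max_a\tilde\mu_t(a)\ge(1-\epsilon)\,\mathbb E_{a\sim\pi_0}\tilde\mu_t(a)+2\zeta .$$
Assume the estimates are accurate.

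- If the test succeeds, play the maximizer. It satisfies the constraint and is $2\zeta$-optimal.
- Otherwise, pass the round to Algorithm 2. Here $\max_a\mu_t(a)<(1-\epsilon)\bar\mu_t+4\zeta$, so every arm that satisfies the constraint is $\eta$-optimal.

Given the first phase, the rounds passed to Algorithm 2 form a fixed subsequence with safety gap at least $\Gamma$. Theorem 1 therefore bounds both counts on that subsequence.

**Lower bound.** Take one user and $d$ arms with $\Phi(a)=e_a^\top$. Let $\pi_0$ be uniform on arms 1 and 2. The proof of Theorem 2(a), with all other arms given value $-2g$, yields the bound $c\sigma^2g^{-2}\ln T$.

Next consider the values $(2g,-2g,-2\eta,\dots,-2\eta)$. For each $a\ge3$, consider the alternative that raises arm $a$ to $4\eta$. All these instances lie in $\mathcal I(g)$. In the original instance, arm $a$ violates the constraint and is not $\eta$-optimal. In its alternative, it is the only $\eta$-optimal arm.

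Let $Z_a$ count the plays of arm $a$. Lemma 3, applied to $\{Z_a\ge T/2\}$, gives
$$2\sqrt T\ge\frac T4\exp\Big(-\frac{18\eta^2\,\mathbb EZ_a}{\sigma^2}\Big),$$
where the expectation is under the original instance. Summing the resulting bounds over $a\ge3$,
$$\mathrm{Violation}\ge\frac{(d-2)\sigma^2}{18\eta^2}\ln\frac{\sqrt T}8 .$$
The larger of the two lower bounds is at least half their sum. ∎

## G Useful Technical Results

A median of $w$ estimates errs by more than a given amount only if at least $w/2$ of them do. If they err independently, each with probability at most $v\le1$, then
$$\mathbb P(\text{the median errs})\le2^wv^{w/2}=(4v)^{w/2}.\tag{4}$$
The next lemma extends this bound to samples collected at adaptive times.

**Lemma 1.** Fix a user $u$, a panel, and $m$ distinct level-$j$ samples of that panel. The probability that all are completed and wrong for $u$ is at most $\delta_j^m$.

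*Proof.* Fix a set $\mathcal B$ of blocks. For $\beta\in\mathcal B$, let $S_\beta(t)$ be the sum of $\langle p_u,\xi\rangle$ over the vectors placed in $\beta$ by round $t$. Let $r_\beta(t)$ be the number of empty positions in $\beta$. Each round feeds at most one block, chosen before the noise is drawn. Hence
$$\prod_{\beta\in\mathcal B}\big(S_\beta(t)^2+\sigma^2r_\beta(t)\big)$$
is a nonnegative supermartingale that starts at $(b\sigma^2)^{|\mathcal B|}$.

If every block of $\mathcal B$ is completed and errs by more than $\rho$, the final value exceeds $(b^2\rho^2)^{|\mathcal B|}$. By Markov's inequality, this has probability at most $v^{|\mathcal B|}$, where $v=\sigma^2/(b\rho^2)\le1$. A union bound over the choices of half the blocks of each sample gives $(4v)^{2^jwm/2}\le\delta_j^m$. ∎

**Lemma 2.** Under Assumption 2, the parameters (2) satisfy
$$\max_s\big(Q_t(q_s)-\gamma_s\big)\ge\bar\mu_t+D_t-\gamma .$$

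*Proof.* The function $f(x)=Q_t(x)-\bar\mu_t$ is nonincreasing on $(0,1]$. It satisfies $\int f=0$, $\int f_+=D_t$ and $\int f^2\le\sigma^2$. Let $y=\max_s\big(f(q_s)-\gamma_s\big)$. Then $f\le y+\gamma_s$ on $(q_s,2q_s]$. Moreover,
$$\sum_sq_s\gamma_s\le\frac\gamma{44}\sum_{s\ge1}2^{-s/4}\le\frac\gamma8,\qquad \int_0^{q_S}f_+\le\sigma\sqrt{q_S}=\frac\gamma8 .$$
Integrating $f_+$ gives $D_t\le y_++\gamma/4$. Integrating $f$ gives $0\le(1-q_S)y+\gamma/4$, so $y\ge-\gamma/2$.

If $y\ge0$, then $y\ge D_t-\gamma/4$. If $y<0$, then $D_t\le\gamma/4$, and so $y\ge-\gamma/2\ge D_t-\gamma$. ∎

**Lemma 3** (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Let $P$ and $P'$ be the laws of the interaction under one policy and two instances. For every event $E$,
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$
Moreover, $\mathrm{KL}(P,P')$ is the $P$-expectation of the sum, over rounds, of the divergences between the two laws of the observation made in that round.
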